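\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sh}{\mathbin{\sqcup\!\sqcup}}
\newcommand{\rev}[1]{\overleftarrow{#1}}

\title{A Depth Law for Signature Reconstruction\\ from Randomized Signatures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Gl\"uckstad, Mu\c{c}a Cirone and Teichmann reconstruct the signature of a path up to order $N+1$ from a controlled differential equation on $\R^N$ whose vector fields are random exponential networks of depth two. They ask whether deeper networks reconstruct more. We show that they do, and determine the rate up to logarithmic factors: at width proportional to $N$, order $m$ costs depth $m/N$. For every non-affine analytic activation and $d$ input channels, one random system of depth $O((1+m/N)\log(dN))$ almost surely reconstructs, with linear readouts, every feature of order $m$ that can be reconstructed from all smooth systems on $\R^N$ together. Its iterated vector fields then satisfy only the universal identities. For fixed $d$, the number of features reconstructed at depth $k$ is exponential in $kN$, over a range of depths that is superpolynomial in $N$. Conversely, no choice of weights or smooth activation reconstructs the whole signature, or the log-signature, beyond order $O(Nk\log 2k)$. For polynomial activations our bounds for the number of features give the required depth up to a constant. The main idea is to use the initial value as a program: a single deep network, magnified near different points, reproduces exponentially many prescribed systems.
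\end{abstract}

\tableofcontents

\section{Introduction}
A system $V=(V_1,\dots,V_d)$ of smooth vector fields on $\R^N$ turns a Lipschitz path $X:[0,T]\to\R^d$ into features through the controlled differential equation (CDE)
\begin{equation}\label{eq:cde}
Y_t=y+r\sum_{i=1}^d\int_0^tV_i(Y_s)\,dX^i_s .
\end{equation}
Here $N$ is the hidden dimension, $y$ is the initial value and $r$ is the amplitude of the input. When the $V_i$ are untrained random neural networks, the solutions are called a randomized signature \cite{CGGOT}. The $m$'th derivative of $Y_T$ at $r=0$ is a linear function of the $m$'th level of the signature of $X$. Each initial value therefore supplies linear equations for that level, and one would like to know which signature features these equations determine.

It was suggested in \cite{AGTZ} that random vector fields satisfy no algebraic relations, so that all features would be determined. Gl\"uckstad, Mu\c{c}a Cirone and Teichmann \cite{GMT} pointed out that some relations hold for all vector fields in a given dimension. For instance, the alternating sum of all compositions of $N^2+2N$ vector fields on $\R^N$ vanishes \cite{Dzh}. On the line, the complete list of these universal identities has recently been found \cite{DPWZ}. In the positive direction, \cite{GMT} obtains all features up to order $N+1$ for the depth-two fields $\exp(A_i\exp(D_ix))$. That paper closes by asking whether greater depth gives more signature terms at a fixed hidden dimension, and whether the log-signature avoids the obstructions.

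There are thus two possible limits on what a randomized signature can see. One is the dimension of the state space. The other is that its vector fields are small networks, and not arbitrary smooth functions. We determine, up to logarithmic factors, the depth at which the second limit disappears. The positive results hold for every non-affine real analytic activation, including $\tanh$, the sigmoid, $\sin$ and $\exp$.

\begin{itemize}
\item \emph{Deep random networks lose nothing} (Theorem \ref{thm:generic}). With width $CN$ and depth $C(1+m/N)\log(dN)$, the linear readouts of a single random system almost surely give every feature of order $m$ that arbitrary readouts of arbitrary smooth systems on $\R^N$ can give. This holds for all $N$ and $m$. For $m\ge N$, each network has only $O(m\log(dN))$ neurons, although the number of features can be exponential in $m$.

\item \emph{The order grows linearly with the depth} (Theorem \ref{thm:linear}). Fix $d$, let the width be $N$ and let $m\ge N$. Depth $Cm/N$ gives all $d^m$ features if $m\le cN\log N$. It gives at least $d^{m/4}$ features if $m\le\exp(N^{1/4})$. The number of features is therefore exponential in the product of depth and hidden dimension.

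\item \emph{This much depth is needed} (Theorem \ref{thm:necessary}). At width $O(N)$ and fixed $d$, a system of depth $k$ with $d^{m/4}$ features must satisfy $k\log 2k\ge cm/N$. The same barrier applies to the log-signature. For polynomial activations the logarithm can be removed, and additional width does not help.
\end{itemize}

In particular, for fixed $d$ the order reached in \cite{GMT} is optimal up to a constant for every bounded depth. The classical depth-one randomized signature, which is not covered there, also reaches an order proportional to $N$.

Section \ref{sec:setting} fixes the notion of reconstruction. Section \ref{sec:indep} contains the main construction. We build one network that reads a string of bits from the coarse position of its argument, and a local coordinate from the fine position. It then evaluates the polynomial vector field described by the bits. Magnifications of this one network converge to all members of an exponentially large family of systems. Since ranks can only drop in a limit, random weights do at least as well as the entire family. Section \ref{sec:rec} draws the conclusions.

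Several ingredients are borrowed. Reading bits layer by layer is the device behind lower bounds for the VC dimension of deep networks \cite{BMM}. Here it has to control derivatives, and the bits lie in the initial value instead of the weights. The programmable network is a universal circuit in the spirit of \cite{Val}, built from the permutation network of \cite{Ben} and the parallel scan of \cite{HS}. Emulating products by a smooth activation is standard, see \cite{KL}. The upper bound counts differential monomials, as in the study of generic vector fields in \cite{KKM}.

\section{Setting}\label{sec:setting}
Throughout, $d\ge2$. The letters $c,C$ denote positive absolute constants, which may change from line to line. Constants in $O(\cdot)$ in the proofs are also absolute.

\subsection{Signatures}
Let $\cT_m$ be the real vector space with the words of length $m$ over $\{1,\dots,d\}$ as orthonormal basis. For $w=w_1\cdots w_m$ put
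\[
S^w_{s,t}=\int_{s<t_1<\dots<t_m<t}dX^{w_1}_{t_1}\cdots dX^{w_m}_{t_m},\qquad S^w_t=S^w_{0,t},\qquad S^\emptyset=1 .
\]
An element $\ell=\sum_w\ell_ww$ of $\cT_m$ defines the \emph{feature} $\langle\ell,S(X)\rangle=\sum_w\ell_wS^w_T$. We use the following classical facts \cite{FV,Reu}.

A feature determines its tensor $\ell$, and products of features correspond to shuffle products $\sh$ of tensors. Writing $\rev u$ for the reversal of $u$, Chen's identity and the formula for the inverse signature give
\begin{equation}\label{eq:chen}
S^u_{s,t}=\sum_{u=u'u''}(-1)^{|u'|}S_s^{\rev{u'}}S_t^{u''}.
\end{equation}
By Chow's theorem, for every Lie polynomial $f\in\cT_m$ there is a piecewise linear path whose signature equals $1+f$ up to level $m$.

A \emph{Lyndon word} is a nonempty word that is lexicographically smaller than each of its proper nonempty suffixes. Every word is uniquely a concatenation $l_1\cdots l_s$ of Lyndon words $l_1\ge\dots\ge l_s$, and it is the largest word occurring in $l_1\sh\cdots\sh l_s$. The number of Lyndon words of length $m$ equals the dimension of the space of Lie polynomials in $\cT_m$. It is at least $d^m/(2m)$.

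\subsection{Taylor expansions and reconstructible features}
We regard vector fields as derivations and write $V_w=V_{w_1}\circ\dots\circ V_{w_m}$. For $g\in C^\infty(\R^N)$ and $y\in\R^N$ let
\[
c_m(V,g,y)=\sum_{|w|=m}V_wg(y)\,w\in\cT_m .
\]
The solution $Y^{y,r}$ of \eqref{eq:cde} exists on $[0,T]$ for small $r$ and is smooth in $r$. Iterating the chain rule, with a remainder of order $r^{m+1}$, gives
\begin{equation}\label{eq:response}
\frac1{m!}\frac{d^m}{dr^m}\Big|_{r=0}g(Y_T^{y,r})=\langle c_m(V,g,y),S(X)\rangle .
\end{equation}
We call the left side a \emph{response of order $m$}.

\begin{defin}[Reconstructible features]
With $\pi_1,\dots,\pi_N$ the coordinate functions, set
\begin{align*}
\cL_m(V)&=\operatorname{span}\{c_m(V,\pi_j,y):1\le j\le N,\ y\in\R^N\},\\
\cF_m(V)&=\operatorname{span}\{c_m(V,g,y):g\in C^\infty(\R^N),\ y\in\R^N\},\\
\cU_m(N)&=\textstyle\sum_V\cF_m(V),
\end{align*}
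where the sum is over all smooth systems on $\R^N$. For a family $\cS$ of systems, put $\cL_m(\cS)=\sum_{U\in\cS}\cL_m(U)$.
\end{defin}

By \eqref{eq:response}, $\ell\in\cL_m(V)$ if and only if $\langle\ell,S(X)\rangle$ is a finite linear combination of order-$m$ responses of coordinates, with initial values and coefficients independent of $X$. The space $\cF_m(V)$ allows nonlinear readouts, and
\[
\cL_m(V)\subseteq\cF_m(V)\subseteq\cU_m(N)\subseteq\cT_m .
\]
Write $V_f=\sum_wf_wV_w$ for $f\in\cT_m$. Then $\cF_m(V)^\perp=\{f:V_f=0\}$, so $\dim\cF_m(V)$ is the dimension of the span of the operators $V_w$, $|w|=m$. Likewise $\cU_m(N)^\perp$ is the space of universal identities of order $m$ in dimension $N$.

\begin{rmk}
The responses \eqref{eq:response} are the data used for reconstruction in \cite[Section 4]{GMT}. On $\R^N$ they are derived there from the solutions with $r=1$ through the formula $Y^{y,r}=rY^{y/r,1}$, which does not hold for general vector fields. We keep the amplitude $r$ as part of the data, as in the Lie group version of that result.
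\end{rmk}

Below, convergence of smooth maps means locally uniform convergence of all derivatives.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] $\cU_m(N)$ is spanned by the tensors $c_m(V,\pi_1,0)$, with $V$ ranging over the smooth systems on $\R^N$.
\item[(b)] If $U_i(x)=\lambda V_i(y+\rho x)$ for all $i$, with $\lambda\rho\ne0$, then $\cL_m(U)=\cL_m(V)$.
\item[(c)] If $P:\R^N\to\R^n$ is a linear surjection and $PV_i=U_i\circ P$ for all $i$, then $\cL_m(U)\subseteq\cL_m(V)$.
\item[(d)] Let $U^{\beta,\eps}\to U^\beta$ as $\eps\to0$, for $\beta$ in a finite set. Then $\dim\cL_m(\{U^{\beta,\eps}\}_\beta)\ge\dim\cL_m(\{U^\beta\}_\beta)$ for small $\eps$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The tensor $c_m(V,g,y)$ depends only on germs at $y$ and is invariant under changes of coordinates. If $dg(y)\neq0$, take a chart centred at $y$ with first coordinate $g-g(y)$, and extend the transported fields by a cutoff. Every $g$ is a difference of two functions of this kind.

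Part (b) follows from $U_w\pi_j(x)=\lambda^m\rho^{m-1}(V_w\pi_j)(y+\rho x)$, and (c) from $V_w(g\circ P)=(U_wg)\circ P$. For (d), finitely many linearly independent tensors $c_m(U^\beta,\pi_j,y)$ remain independent under small perturbations.
\end{proof}

\subsection{Randomized signatures of arbitrary depth}
A \emph{neural system} of depth $k\ge1$ and width $W\ge N$ has the form
\begin{equation}\label{eq:net}
V_i=\sigma\circ A_{i,k}\circ\sigma\circ A_{i,k-1}\circ\dots\circ\sigma\circ A_{i,1},\qquad i=1,\dots,d .
\end{equation}
Here $\sigma$ acts componentwise and $A_{i,l}:\R^{n_{l-1}}\to\R^{n_l}$ is affine, with $n_0=n_k=N$ and $n_l=W$ otherwise. Depth one is the classical randomized signature. The fields of \cite{GMT} have $k=2$ and $W=N$, with a diagonal first layer and no biases.

Unless stated otherwise, $\sigma:\R\to\R$ is real analytic and not affine. We fix $a\in\R$ with $\sigma'(a)\sigma''(a)\ne0$. The system is \emph{random} if the vector of all weights and biases has a Lebesgue density. Let $R_m$ be the maximum of $\dim\cL_m(V)$ over all weights and biases, for the given $\sigma,d,N,W,k$.

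\begin{lemma}\label{lem:as}
A random neural system satisfies $\dim\cL_m(V)=R_m$ almost surely.
\end{lemma}
\begin{proof}
For maximizing weights, choose $R_m$ independent tensors $c_m(V,\pi_j,y)$ and a nonzero maximal minor of the matrix they form. With the pairs $(j,y)$ held fixed, this minor is a nonzero real analytic function of the weights and biases. Its zero set is Lebesgue null.
\end{proof}

\section{Linear independence of iterated neural vector fields}\label{sec:indep}
Lemma \ref{lem:as} lets us choose convenient weights, but only once: the same weights have to serve all features. The way around this is to let the initial value select the system.

\subsection{Initial values as programs}
A \emph{product layer} of width $\omega$ is a map with at most $\omega$ outputs, each a product of two affine functions of the inputs. One factor may be the constant $1$, so a layer can also carry values forward. A \emph{circuit} of length $t$ is a composition of $t$ product layers followed by an affine map.

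\begin{defin}[Programmable families]
A \emph{programmable circuit} on $\R^n$ of width $\omega$ and length $t$ consists of product layers $Q_1,\dots,Q_t$ of width $\omega$ and an affine map $B$ with values in $\R^n$. For a \emph{program} $\beta=(\beta_1,\dots,\beta_t)$, with $\beta_s\in\{0,1\}^n$, it computes the vector field
\[
x\mapsto Bz_t,\qquad\text{where } z_0=x,\quad z_s=Q_s(z_{s-1},\beta_s).
\]
A family $\cS$ of systems on $\R^n$ is \emph{$(\omega,t)$-programmable} if there are $d$ such circuits with the following property: for each $U\in\cS$ there is one program on which the $i$'th circuit computes $U_i$, for every $i$.
\end{defin}

\begin{prop}\label{prop:program}
Let $\cS$ be an $(\omega,t)$-programmable family on $\R^n$. Suppose that $W\ge4(\omega+2n+2)$ and $k\ge2t+2$.
\begin{enumerate}
\item[(i)] If $N\ge n$, then $R_m\ge\dim\cL_m(\{\sigma(a+\eps U):U\in\cS\})$ for every $\eps\in\R$.
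\item[(ii)] If $N\ge n+1$, then $R_m\ge\dim\cL_m(\cS)$.
\end{enumerate}
\end{prop}
\begin{proof}
\emph{Step 1: decoding one coordinate.} For $0<\eta\le1/4$ let $q(y)=y(1-y)/\eta$, and denote its iterates by $q^s$. Given bits $b_1,\dots,b_t$, choose a bit $b_0$ so that $b_0+\dots+b_t$ is even. Each $v\in[0,1]$ has the preimages $\frac12(1\mp\sqrt{1-4\eta v})\in[0,1]$, which tend to $0$ and $1$ uniformly as $\eta\to0$. Going backwards from $y_{t+1}=0$, we obtain points $y_t,\dots,y_0$ with $q(y_s)=y_{s+1}$ and $y_s\to b_s$.

Define polynomials $h_s$ by
\[
q^s(y_0+\eta^{t+1}x)=y_s+\eta^{t+1-s}h_s(x),\qquad0\le s\le t+1 .
\]
Then $h_0=x$, and for $s\le t$,
\[
h_{s+1}=(1-2y_s)h_s-\eta^{t+1-s}h_s^2 .
\]
By induction, $h_s\to(-1)^{b_0+\dots+b_{s-1}}x$ coefficientwise. Hence, as $\eta\to0$,
\begin{equation}\label{eq:decode}
q^s(y_0+\eta^{t+1}x)\to b_s\quad(1\le s\le t),\qquad q^{t+1}(y_0+\eta^{t+1}x)\to x,
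\end{equation}
together with all derivatives in $x$.

\emph{Step 2: one circuit for all programs.} Let $q$ act componentwise on $\R^n$. Define $P_i^\eta(y)$ by running the $i$'th programmable circuit with $q^{t+1}(y)$ in place of $x$ and $q^s(y)$ in place of $\beta_s$. This is a circuit of length $2t+1$ and width $\omega+2n$. Indeed, its first $t+1$ layers compute $q^{t+1}(y)$ and keep a copy of $q(y)$. The other $t$ layers apply $Q_1,\dots,Q_t$ while iterating $q$ on that copy.

Let $U\in\cS$. Applying \eqref{eq:decode} in each coordinate to a program for $U$, we find points $y^{U,\eta}\in\R^n$ such that
\begin{equation}\label{eq:zoom}
P_i^\eta(y^{U,\eta}+\eta^{t+1}\,\cdot\,)\to U_i,\qquad i=1,\dots,d .
\end{equation}

\emph{Step 3: passing to the activation.} We have $4uv=(u+v)^2-(u-v)^2$, and
\[
\frac{\sigma(a+hu)+\sigma(a-hu)-2\sigma(a)}{h^2\sigma''(a)}\to u^2\qquad(h\to0).
\]
So four neurons approximate one product. Extend $P^\eta_i$ to length $k-1$ by layers that carry its output forward. For fixed $\eta$ and $\eps$, the system $G^\eta=\sigma(a+\eps P^\eta)$ is then a limit of systems on $\R^n$ of the form \eqref{eq:net}, of depth $k$ and width $4(\omega+2n)$. After padding with zero weights, each of these is the projection of a neural system on $\R^N$ of width $W$. Lemma \ref{lem:basic}(c),(d) give $\dim\cL_m(G^\eta)\le R_m$.

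By Lemma \ref{lem:basic}(b), all the systems $G^\eta(y^{U,\eta}+\eta^{t+1}\,\cdot\,)$, $U\in\cS$, have the \emph{same} space of features $\cL_m(G^\eta)$. So the sum of their spaces has dimension at most $R_m$. By \eqref{eq:zoom} they converge to $\sigma(a+\eps U)$. Since $\cS$ is finite, Lemma \ref{lem:basic}(d) proves (i). We have only used $W\ge4(\omega+2n)$.

\emph{Step 4: removing the last activation.} Let $P(x,x')=x-x'\mathbf1$ for $(x,x')\in\R^n\times\R$. The systems $\hat U=(U\circ P,0)$, $U\in\cS$, form an $(\omega,t)$-programmable family on $\R^{n+1}$. The map $P$ projects $\sigma(a+\eps\hat U)$ to $\sigma(a+\eps U)-\sigma(a)\mathbf1$. After division by $\eps\sigma'(a)$, this tends to $U$. Now (ii) follows from (i) and Lemma \ref{lem:basic}(b)--(d).
\end{proof}

\subsection{Sparse polynomial systems}
Consider registers $z_1,\dots,z_M$ with $M=2^h\ge2$. A \emph{step} is given by a fixed map $\kappa$ of $\{1,\dots,M\}$ to itself. It replaces all registers simultaneously by
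\[
z_p\leftarrow b_{p,1}+b_{p,2}z_p+b_{p,3}z_{\kappa(p)}+b_{p,4}z_pz_{\kappa(p)},
\]
where the $b_{p,j}$ are bits of the program. A step on $O(n)$ registers is performed by $O(1)$ programmable layers of width $O(n)$, which first read and store the bits, $n$ at a time.

\begin{lemma}\label{lem:route}
Each of the following tasks is performed by a fixed sequence of $O(\log M)$ steps, with the instance specified by the program.
\begin{itemize}
\item \emph{Scan.} Given a partition of $\{1,\dots,M\}$ into intervals, replace $z_p$ by the sum, or the product, of the entries of its interval up to position $p$.
\item \emph{Gather.} Given any map $\phi$ of $\{1,\dots,M\}$ to itself, replace $z_p$ by $z_{\phi(p)}$.
\end{itemize}
\end{lemma}
\begin{proof}
For a scan, take $j=0,\dots,h-1$ in turn, and combine $z_p$ with $z_{p-2^j}$ whenever both positions lie in the same interval.

By the theorem of Bene\v{s} \cite{Ben}, there is a fixed sequence of $2h-1$ perfect matchings of $\{1,\dots,M\}$ such that every permutation is obtained by exchanging suitable pairs of each matching in turn. So permutations take $O(h)$ steps. For a gather, assign to each $j$ in the image of $\phi$ an interval of length $|\phi^{-1}(j)|$. Move $z_j$ to the start of its interval, set the other registers to zero, perform a sum scan, and permute the copies to their destinations.
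\end{proof}

We also need a \emph{label test}. The program attaches a letter $i_p\in\{1,\dots,d\}$ to each of $O(n)$ registers, and the $i$'th circuit has to multiply $z_p$ by the indicator of $i_p=i$. It reads the binary digits $b$ of $i_p$ one at a time, and multiplies by $b$ or $1-b$ according to the corresponding digit of $i$. This takes $O(\log d)$ layers.

A \emph{term} is a triple $(i,j,\alpha)$, standing for the summand $x^\alpha\partial_j$ of the $i$'th vector field. Its \emph{size} is $1+|\alpha|$. Let $\cS(n,L)$ be the family of systems on $\R^n$ that are sums of terms of total size at most $L$. Terms may be repeated.

\begin{lemma}\label{lem:sparse}
The family $\cS(n,L)$ is $\big(Cn,\;C(1+L/n)\log(dn)\big)$-programmable.
\end{lemma}
\begin{proof}
Write each term as a string of $1+|\alpha|$ symbols, namely the constant $1$ followed by the variables of $x^\alpha$. Concatenate the strings and cut the result into $\lceil L/n\rceil$ batches of $n$ symbols, padding with dummy symbols.

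We use $M=2^h$ registers, with $4n\le M<8n$. They hold $x$, an accumulator for each of the $n$ output coordinates, one carry, and a workspace of length $n$ placed directly after the carry. The accumulators start at zero. Each batch is treated as follows.
\begin{enumerate}
\item Load the values of its symbols into the workspace, by a gather and one further step.
\item Perform a product scan with one interval for each term. If the first term began in an earlier batch, its interval includes the carry. All other intervals are singletons.
\item Copy the last workspace register to the carry. Set to zero every workspace register at which no term ends.
\item Apply the label test to the workspace.
\item Permute the registers so that each accumulator forms an interval with the terms belonging to its coordinate $j$. Perform a sum scan. Gather the totals into the accumulators, and return $x$ and the carry to their places.
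\end{enumerate}
This takes $O(\log n+\log d)$ layers, which do not depend on the system. After the last batch, the accumulators of the $i$'th circuit hold $U_i(x)$.
\end{proof}

Sparse systems suffice to test differential polynomials. Let $\xi_{i,j,\alpha}$ denote the coefficient of $x^\alpha\partial_j$ in the Taylor series of $U_i$ at $0$, and give this variable the \emph{weight} $1+|\alpha|$.

\begin{lemma}\label{lem:hit}
Let $P\ne0$ be a polynomial in the variables $\xi_{i,j,\alpha}$, all of whose monomials have weight at most $L$. Then $P(U)\ne0$ for some $U\in\cS(n,L)$.
\end{lemma}
\begin{proof}
Let $\xi^\gamma$ be a monomial of $P$ of maximal degree. The iterated forward difference $\Delta^\gamma$ annihilates every other monomial of $P$ and maps $\xi^\gamma$ to $\gamma!$. So $\Delta^\gamma P(0)\ne0$. This number is a linear combination of the values of $P$ at the integer points $0\le\gamma'\le\gamma$. Each such point is the coefficient vector of a member of $\cS(n,L)$.
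\end{proof}

\subsection{Two families with short programs}
For $m\ge n$, a general sparse system of size $m$ has a program of about $m\log(dn)$ bits, whereas a word of length $m$ has only about $m\log d$ bits. The next two constructions remove this loss. Both store a truncated signature in coordinates $x_v$, $1\le|v|\le b$, by means of the equations
\begin{equation}\label{eq:table}
dx_{vi}=x_v\,dX^i,\qquad x_\emptyset=1 .
\end{equation}
From the initial value $0$ we have $x_v=S^v$, so a single variable stands for up to $b$ letters. Unused coordinates have zero vector fields. Note that if a coordinate of the solution started at $0$ equals $\langle\ell,S(X)\rangle$ for all $X$, with $\ell\in\cT_m$, then $\ell\in\cL_m$ by \eqref{eq:response}.

\begin{lemma}\label{lem:all}
Let $b\ge1$, $4d^b\le n$, $K=\lfloor n/2\rfloor$ and $K\le m\le K+(K-1)b$. There is a $(Cn,Cb\log d)$-programmable family $\cS$ on $\R^n$ with $\cL_m(\cS)=\cT_m$.
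\end{lemma}
\begin{proof}
Add to \eqref{eq:table} the equations
\[
dz_p=z_{p-1}\,x_{v_p}x_{v_p'}\,dX^{i_p},\qquad1\le p\le K,\qquad z_0=1 .
\]
Let $\cS$ consist of these systems, for all letters $i_p$ and all words $v_p,v_p'$ of length at most $b$. They use at most $2d^b+K\le n$ coordinates.

For words $w,u$ and a letter $i$, \eqref{eq:chen} gives
\[
S_t^{wiu}=\int_0^tS^w_sS^u_{s,t}\,dX^i_s=\sum_{u=u'u''}(-1)^{|u'|}S_t^{u''}\int_0^tS_s^wS_s^{\rev{u'}}\,dX^i_s .
\]
By induction on $p$, if $|u_1|,\dots,|u_p|\le b$, then $S^{i_1u_1\cdots i_pu_p}$ is a linear combination of functionals $z_pS^v$ of the same degree, where $v$ is a suffix of $u_p$. Every word of length $m$ has this form with $p=K$ and $u_K$ empty. Hence $\cL_m(\cS)=\cT_m$.

To program $\cS$, pad the table $(x_v)_{0\le|v|\le b}$ to a length $M=2^h\le4d^b$. Make $\lceil2K/M\rceil$ copies of it by a fixed affine map. These occupy at most $2n$ registers. Gathers performed in parallel, one within each copy, retrieve the $2K$ values $x_{v_p},x_{v_p'}$ in $O(\log M)=O(b\log d)$ steps. Two product layers and a label test give the $z$-components. The $x$-components are fixed affine functions.
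\end{proof}

\begin{lemma}\label{lem:many}
Let $b\ge2$, $3d^b\le n$ and $s=\lceil\log m\rceil$. Suppose that $b(s+1)\le n<m$. Then
\[
\dim\cL_m\big(\cS(n,4n+2m/b)\big)\ge\Big(\frac{d^b}{2ebs}\Big)^{sp},\qquad p=\Big\lfloor\frac{m-1}{b(s+1)}\Big\rfloor .
\]
\end{lemma}
\begin{proof}
For a sequence $\lambda=(l_1\ge\dots\ge l_s)$ of Lyndon words of length $b$, put $h_\lambda(x)=\prod_jx_{\rev{l_j}}$. Let $Z_\lambda$ be obtained by integrating $\prod_jS^{\rev{l_j}}$ successively $b$ times against $dX^1$. After reversing all words, the tensor of $Z_\lambda$ is $1^b(l_1\sh\cdots\sh l_s)$, with largest word $1^bl_1\cdots l_s$.

This word is Lyndon. Indeed, each $l_j$ ends with a letter greater than $1$, so all runs of ones except the initial one are shorter than $b$. Every proper nonempty suffix therefore begins with fewer ones than the whole word, followed by a larger letter.

Replacing one factor of a shuffle by a smaller word of the same length makes every interleaving smaller. So the largest reversed word of $Z_{\lambda_1}\cdots Z_{\lambda_p}$ is the nonincreasing concatenation of the $p$ associated Lyndon words. It determines the multiset $\{\lambda_1,\dots,\lambda_p\}$. Hence these products are linearly independent. Put $j_0=m-1-pb(s+1)$. The shuffle algebra has no zero divisors, and appending a letter is injective. Therefore the features
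\begin{equation}\label{eq:many}
\int_0^T(S^1_t)^{j_0}Z_{\lambda_1}(t)\cdots Z_{\lambda_p}(t)\,dX^1_t
\end{equation}
are linearly independent as well. They have order $m$. There are at least $Q=(d^b/(2bs))^s$ sequences $\lambda$, and thus at least $(Q/p)^p$ multisets. Since $p\le e^s$, this is at least the stated bound.

To realize \eqref{eq:many}, take $J\subseteq\{1,\dots,p\}$ and add to \eqref{eq:table} the equations
\[
dz_1=\sum_{j\in J}h_{\lambda_j}(x)\,dX^1,\qquad dz_{l+1}=z_l\,dX^1\quad(1\le l<b),\qquad dz'=x_1^{j_0}z_b^p\,dX^1 .
\]
This system uses at most $2d^b+b+1\le n$ coordinates. Its size is at most $2n+p(s+1)+(1+j_0+p)\le4n+2m/b$. From the initial value $0$ we have $z_b=\sum_{j\in J}Z_{\lambda_j}$. Summing $(-1)^{p-|J|}z'_T$ over $J$ gives $p!$ times \eqref{eq:many}.
\end{proof}

\subsection{Example: Depth one}
Shallow networks have no room to run a program. For them the following direct argument is enough.

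\begin{prop}\label{prop:shallow}
If $N\ge(d+1)m$, then $R_m=d^m$ for every depth $k\ge1$.
\end{prop}
\begin{proof}
First let $k=1$. Name some of the coordinates $z_p$ and $\theta_{p,i}$, for $1\le p\le m$ and $1\le i\le d$. Let the $z_p$-component of $V_i$ be $\sigma(a+\theta_{p,i}+z_{p-1})$, where $z_0=0$, and let all other components be constant. Downward induction on $p$ shows that
\[
V_{w_p}\cdots V_{w_m}z_m=\sigma(a+\theta_{p,w_p}+z_{p-1})\prod_{l>p}\sigma'(a+\theta_{l,w_l}+z_{l-1})+E_p,
\]
where $E_p$ depends only on the $z_l$ with $l\ge p$ and the $\theta_{l,i}$ with $l>p$. So for any word $u$ of length $m$, the derivative of $y\mapsto c_m(V,z_m,y)$ with respect to $\theta_{1,u_1},\dots,\theta_{m,u_m}$ at $0$ equals $\sigma'(a)\sigma''(a)^{m-1}u$. This derivative belongs to $\cL_m(V)$.

For $k>1$, let the first $k-1$ layers approximate the identity, using $(\sigma(a+hu)-\sigma(a))/(h\sigma'(a))\to u$, and apply Lemma \ref{lem:basic}(d).
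\end{proof}

\subsection{Relations forced by the architecture}
\begin{prop}\label{prop:count}
Let $V$ be of the form \eqref{eq:net}, with arbitrary weights and an arbitrary smooth $\sigma$. With $M=dW$,
\begin{equation}\label{eq:count}
\dim\cF_m(V)\le\big(e(1+m/M)\big)^{(k+2)M}\exp\big(\pi\sqrt{kMm}\big).
\end{equation}
If $\sigma$ is a polynomial of degree $\delta\ge2$, then also
\begin{equation}\label{eq:countpoly}
\dim\cF_m(V)\le\big(e\,\delta^k(1+m/N)\big)^{2N}.
\end{equation}
\end{prop}
\begin{proof}
Write $V_w=\sum_{|\alpha|\le m}v_{w,\alpha}\partial^\alpha$. Each $v_{w,\alpha}$ is a sum of products of $m$ components of the fields, carrying fewer than $m$ derivatives in total. In the polynomial case its degree is at most $m\delta^k$. So the $V_w$ lie in a space of dimension $\binom{m\delta^k+N}{N}\binom{m+N}{N}$, which gives \eqref{eq:countpoly}.

In general, the $d$ networks together have at most $M$ neurons in each layer. For a neuron $\nu$ with preactivation $u_\nu(y)$, put $s_{\nu,j}=\sigma^{(j)}\circ u_\nu$. The components of the fields are the $s_{\nu,0}$ with $\nu$ in layer $k$. If $\nu$ is in layer $l$, a first partial derivative of $s_{\nu,j}$ is a linear combination, with constant coefficients, of products
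\[
s_{\nu,j+1}\,s_{\nu_{l-1},1}\cdots s_{\nu_1,1},\qquad\nu_i\text{ in layer }i .
\]
Thus a differentiation raises one index $j$ by one and adds at most one factor to each layer below $k$. It follows that $v_{w,\alpha}$ is a linear combination of monomials in the $s_{\nu,j}$ with three properties. Each layer contributes at most $m$ factors. The index $j=0$ occurs only in layer $k$. The sum of $j-1$ over the factors with $j\ge2$ is at most $m$.

There are at most $\binom{m+M}{M}^{k+2}$ choices for $\alpha$ and the factors with $j\le1$. For any $\theta>0$, the number of choices for the remaining factors is at most
\[
e^{\theta m}\prod_{j\ge1}(1-e^{-\theta j})^{-kM}\le\exp\Big(\theta m+\frac{\pi^2kM}{6\theta}\Big).
\]
Minimizing over $\theta$ and using $\binom{m+M}{M}\le(e(1+m/M))^M$ gives \eqref{eq:count}.
\end{proof}

\section{Signature reconstruction}\label{sec:rec}

\subsection{Reconstruction up to the universal identities}
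\begin{thm}[Deep random systems lose nothing]\label{thm:generic}
There is an absolute constant $C$ with the following property. Let $\sigma$ be real analytic and not affine, let $m\ge1$ and $1\le n\le N$, and let $V$ be a random neural system on $\R^N$ with
\[
W\ge Cn,\qquad k\ge C\Big(1+\frac mn\Big)\log(dn).
\]
Then $\dim\cL_m(V)\ge\dim\cU_m(n)$ almost surely. In particular, if the conditions hold with $n=N$, then almost surely
\[
\cL_j(V)=\cU_j(N)\qquad\text{for all }1\le j\le m .
\]
\end{thm}
\begin{proof}
Let $D=\dim\cU_m(n)$. For $f\in\cT_m$ and a smooth system $U$ on $\R^n$, put
\[
P_f(U)=\big\langle f,\,c_m(\sigma(a)\mathbf1+U,\pi_1,0)\big\rangle,
\]
where the constant vector is added to each of the $d$ fields. The number $U_w\pi_1(0)$ is a polynomial in the Taylor coefficients $\xi_{i,j,\alpha}$ of $U$. Its monomials have $m$ factors and $m-1$ derivatives in total, hence weight $2m-1$. Adding constants to the variables cannot increase weights. So all monomials of $P_f$ have weight less than $2m$.

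By Lemma \ref{lem:basic}(a), the kernel of $f\mapsto P_f$ is $\cU_m(n)^\perp$, so its image has dimension $D$. Choose a basis $P_{f_1},\dots,P_{f_D}$ of the image adapted to the filtration by order of vanishing at $\xi=0$. Then the lowest homogeneous parts $H_1,\dots,H_D$, of degrees $s_1,\dots,s_D$, are linearly independent. Apply Lemma \ref{lem:hit} to their nontrivial linear combinations. It shows that the matrix $(H_l(U))$, indexed by $1\le l\le D$ and $U\in\cS(n,2m)$, has rank $D$.

On Taylor coefficients we have $\sigma(a+\eps U)=\sigma(a)\mathbf1+\eps\sigma'(a)(U+o(1))$. Hence
\[
(\eps\sigma'(a))^{-s_l}\big\langle f_l,\,c_m(\sigma(a+\eps U),\pi_1,0)\big\rangle\to H_l(U)\qquad(\eps\to0).
\]
For small $\eps\ne0$ it follows that
\[
\dim\cL_m\big(\{\sigma(a+\eps U):U\in\cS(n,2m)\}\big)\ge D .
\]
Lemma \ref{lem:sparse} and Proposition \ref{prop:program}(i) give $R_m\ge D$, and Lemma \ref{lem:as} gives the first claim. The second follows from $\cL_j(V)\subseteq\cU_j(N)$, because the hypotheses for $m$ imply those for each $j\le m$.
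\end{proof}

\begin{rmk}[Initial values]
The special initial values of Proposition \ref{prop:program} are needed only in the proof. Almost surely, $\dim\cL_m(V)$ independent samples from any density on $\R^N$ suffice for reconstruction. Indeed, while the tensors collected so far span a proper subspace of $\cL_m(V)$, there are an $f$ orthogonal to them and a $j$ with $V_f\pi_j\not\equiv0$. This analytic function is almost surely nonzero at the next sample.
\end{rmk}

\begin{rmk}[The line]
For $N=1$, a constant width and depth $Cm\log d$ suffice. By \cite[Theorem 1.1]{DPWZ}, the universal identities on the line form the two-sided ideal generated by the alternating sums $\sum_{\pi}\operatorname{sgn}(\pi)f_{\pi(1)}f_{\pi(2)}f_{\pi(3)}$, with $f_1,f_2,f_3$ Lie polynomials. Up to order $m$, these are almost surely the only relations of such a random system.
\end{rmk}

\subsection{Linear growth of the order}
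The next theorem applies to networks of width exactly $N$ and has no factor $\log N$ in the depth.

\begin{thm}[Order proportional to depth]\label{thm:linear}
There are absolute constants $c,C,N_0$ with the following property. Let $\sigma$ be real analytic and not affine. Let $W\ge N\ge N_0$ and $m\ge N$, and let $V$ be a random neural system of depth
\[
k\ge C\,\frac{m\log d}{N}.
\]
Then the following hold almost surely.
\begin{enumerate}
\item[(i)] If $m\le cN\log_dN$, then $\cL_m(V)=\cT_m$.
\item[(ii)] If $d\le N^{1/3}$ and $m\le\exp(N^{1/4})$, then $\dim\cL_m(V)\ge d^{m/4}$.
\end{enumerate}
\end{thm}
\begin{proof}
Put $n=\lfloor N/C_0\rfloor$. We choose the absolute constant $C_0$ so that the conditions on $W$ and $N$ in Proposition \ref{prop:program}(ii) hold for the families of Lemmas \ref{lem:sparse} and \ref{lem:all}. By Lemma \ref{lem:as}, it suffices to bound $R_m$ from below.

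(i) Take $K=\lfloor n/2\rfloor$ and $b=\lceil m/(K-1)\rceil$. Since $m\ge N$, we have $b=O(m/N)$. If $c$ is small and $N_0$ is large, then $4d^b\le4\sqrt N\le n$. Lemma \ref{lem:all} gives a family with $\cL_m(\cS)=\cT_m$ and circuits of length $O(m\log d/N)$. Apply Proposition \ref{prop:program}(ii).

(ii) By (i) we may assume $m>cN\log_dN$. Let $b$ be maximal with $3d^b\le n$, and take $s,p$ as in Lemma \ref{lem:many}. Then
\[
d^b>\frac{n}{3N^{1/3}},\qquad b\le\log_2N,\qquad s\le N^{1/4}+1 .
\]
For large $N$ it follows that $b,s\ge2$, that $b(s+1)\le n/4$, and that $2ebs\le d^{b/2}$. Moreover
\[
bsp\ge\frac{s}{s+1}\big(m-b(s+1)\big)\ge\frac m2 .
\]
So the bound of Lemma \ref{lem:many} is at least $d^{bsp/2}\ge d^{m/4}$. Since $\log(dn)=O(b\log d)$, Lemma \ref{lem:sparse} programs the family $\cS(n,4n+2m/b)$ with length
\[
O\Big(\Big(1+\frac m{bn}\Big)\log(dn)\Big)=O\Big(\log N+\frac{m\log d}N\Big)=O\Big(\frac{m\log d}{N}\Big).
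\]
Again Proposition \ref{prop:program}(ii) applies.
\end{proof}

\begin{rmk}
If $N\to\infty$ and $m$ is bounded by a fixed power of $N$, then $2ebs=d^{o(b)}$ and $bsp=(1-o(1))m$. In this range the same proof gives $d^{(1-o(1))m}$ features in (ii).
\end{rmk}

\subsection{Necessity of depth}
\begin{thm}[Depth is necessary]\label{thm:necessary}
There is an absolute constant $C$ with the following property. Let $V$ be a neural system of depth $k$ and width $W\ge N$, with arbitrary weights and an arbitrary smooth activation. Suppose that
\[
m>C\,dWk\log(2k),
\]
or that $\sigma$ is a polynomial of degree $\delta\ge2$ and $m\log d>CNk\log\delta$. Then:
\begin{enumerate}
\item[(i)] $\dim\cF_m(V)<d^{m/4}$.
\item[(ii)] If $N\ge N_0$, $d\le N^{1/3}$ and $N\le m\le\exp(N^{1/4})$, then $\cF_m(V)\ne\cU_m(N)$.
\item[(iii)] If $m\ge4$, there is a piecewise linear path whose log-signature is nonzero at level $m$, while all its responses of orders $1,\dots,m$ vanish, for every readout and every initial value.
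\end{enumerate}
\end{thm}
\begin{proof}
Suppose that $\dim\cF_m(V)\ge d^{m/4}$. With $\tau=m/(dW)$, \eqref{eq:count} gives
\[
\tfrac14\tau\log2\le3k\log(e(1+\tau))+\pi\sqrt{k\tau},
\]
which forces $\tau=O(k\log2k)$. In the polynomial case put $\tau=m\log d/N$. Then \eqref{eq:countpoly} gives $\tau/8\le k\log\delta+\log(e(1+2\tau))$, which forces $\tau=O(k\log\delta)$. This proves (i).

Theorem \ref{thm:linear}(ii), applied to any sufficiently deep random system, shows that $\dim\cU_m(N)\ge d^{m/4}$ in the range of (ii). So (ii) follows from (i).

For $m\ge4$, the Lie polynomials in $\cT_m$ form a space of dimension at least $d^m/(2m)\ge d^{m/4}$. By (i), some nonzero Lie polynomial $f$ is orthogonal to $\cF_m(V)$. Take a path with signature $1+f$ up to level $m$ and use \eqref{eq:response}.
\end{proof}

For a fixed polynomial activation, the depth in Theorem \ref{thm:linear} is therefore optimal up to a constant, whatever the width. Taking $d=\lfloor N^{1/3}\rfloor$ in (ii) shows that the depth in Theorem \ref{thm:generic} is then optimal up to a constant too. So that bound cannot be improved uniformly in $d$ and $\sigma$.

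Finally, let $m^*(V)$ be the largest order up to which the whole signature is reconstructed by linear readouts. Note that $\cL_m(V)=\cT_m$ implies the same at all lower orders, since $V_f\pi_j\equiv0$ implies $V_1V_f\pi_j\equiv0$.

\begin{cor}
Fix $d$. There are constants $c_d,C_d>0$ such that every random neural system with $W=N\ge d+1$, any depth $k\ge1$ and a non-affine analytic activation almost surely satisfies
\[
c_d\,N\min\{k,\log N\}\le m^*(V)\le C_d\,Nk\log(2k).
\]
For a polynomial activation of degree $\delta$, the factor $\log(2k)$ can be replaced by $\log\delta$.
\end{cor}
\begin{proof}
The upper bounds follow from Theorem \ref{thm:necessary}(i). If $\min\{k,\log N\}$ exceeds a suitable constant depending on $d$, the lower bound follows from Theorem \ref{thm:linear}(i). Otherwise it follows from Proposition \ref{prop:shallow} and Lemma \ref{lem:as}.
\end{proof}

\section{Further perspectives}
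\begin{itemize}
\item \textbf{The logarithmic factors.} For non-polynomial activations and fixed $d$, Theorems \ref{thm:linear} and \ref{thm:necessary} differ by a factor $\log 2k$. We do not know which bound is closer to the truth for $\tanh$. We also do not know whether the factor $\log N$ in Theorem \ref{thm:generic} is needed when $d$ is fixed.

\item \textbf{The universal identities.} Theorem \ref{thm:generic} identifies the features of a deep random system with $\cU_m(N)$, but does not compute that space. Any lower bound on the order of the first universal identity transfers through the theorem to random networks of nearly minimal depth.

\item \textbf{Stability.} Our results concern exact reconstruction from the responses \eqref{eq:response}. The proofs pass through singular limits and give no useful bound on the condition number of the resulting linear equations. It remains open how much of the gain from depth survives observation noise.
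\end{itemize}

\end{document}
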